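# Horizon-Tuned Stationary Policies Attain Every Steady State of a Multichain MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Steady-state planning asks for a policy that maximizes reward while spending prescribed proportions of time in given sets of states. In a multichain Markov decision process (MDP), the proportions that general policies can achieve form a polytope, described by Kallenberg's linear program. The limiting behavior of stationary policies can miss points of this polytope by a constant. Existing methods therefore either add memory to the policy or give up part of the polytope.

We prove that this obstruction disappears once the length of the mission is known. For every finite MDP, every point of the polytope and every horizon $N$, some stationary policy has $N$-step expected state-action frequencies within $H/N$ of that point in total variation. Here $H$ is a steering time, which is at most the diameter. No connectivity or mixing assumption is made, and the bound is optimal in the worst case, constant included, even among history-dependent policies. In a communicating MDP of diameter $D$, a stationary policy also reproduces the expected visit counts of any history-dependent policy up to $D$ visits in total. We give polynomial-time algorithms that achieve the rate $1/N$, and we show that the dependence of the policy on $N$ cannot be removed.

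## 1. Introduction

Many requirements on an autonomous agent concern how it divides its time. A machine should rarely be out of service, and a patrol should give each area a set share of its attention. Stationary policies are attractive for such tasks because they need neither a clock nor a memory.

Atia, Beckus, Alkhouri, and Velasquez (2021) study the synthesis of stationary policies under these steady-state specifications in multichain MDPs. The difficulty they address goes back to Kallenberg (1983). His linear program (LP) describes exactly the long-run frequencies that general policies can achieve, but a stationary policy read off a solution need not behave as the solution predicts. Atia et al. restore the correspondence for edge- and class-preserving policies, which confine long-run play to the terminal components of the MDP. They leave synthesis beyond such classes as the ultimate goal.

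Two problems remain in their setting. First, a specification may require time in a region that the agent can leave for good. Some such specifications are feasible for the LP but are violated in the limit by every stationary policy. Second, a guarantee about the limit says little about a mission of finite length. Their own simulations show a policy that is correct in the limit spending a very long time in transient states.

We resolve both problems by letting the stationary policy depend on the horizon. The policy still observes only the current state. The horizon enters offline, when its action probabilities are chosen.

**Summary of contributions.** We make three contributions.

First, we prove that every solution of Kallenberg's LP, in every finite MDP, is realized at horizon $N$ by a stationary policy with error at most $H/N$ (Theorem 1). The bound has no further dependence on the numbers of states, actions or specifications. The same argument shows that, in a communicating MDP, restricting any finite-horizon planning problem to stationary policies changes the expected visit counts by at most the diameter (Theorem 2).

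Second, we show that these results are tight (Theorem 3). History-dependent policies cannot improve on $H/N$ in the worst case. A stationary policy that must serve both horizons $N$ and $2N$ can be forced to have constant error, and error $\Omega(N^{-1/2})$ even in a communicating MDP.

Third, we give algorithms. For communicating MDPs with $n$ states, a contraction achieves error $13nD^2/N$ in time polynomial in the input size and $\log N$ (Theorem 4). For arbitrary MDPs, a monotone procedure achieves error $O(1/N)$ in time polynomial in the input size and $N$ (Theorem 5). The sharp constants of Theorems 1 and 2 come from a fixed-point theorem, and we do not know how to attain them in polynomial time.

**Organization.** Section 2 fixes notation and Section 3 reviews related work. Section 4 formulates the problem. Section 5 states the main results and Section 6 extends them. Section 7 concludes. Appendix A contains the technical lemmas and Appendix B the proofs of the main results.

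## 2. Preliminaries and Notation

Vectors are rows, $\|\cdot\|$ is the $\ell_1$ norm, and $e_s$ is a unit vector. Inequalities between vectors are componentwise.

**Definition 1 (MDP and policies).** An MDP has a finite set $S$ of $n$ states, finite nonempty action sets $A(s)$, transition probabilities $T(s'|s,a)$, rewards $R(s,a)\in[0,1]$, and an initial distribution $\beta$. A general policy may randomize and depend on the whole history. A stationary policy $\pi\in\Pi_S$ plays $a$ in state $s$ with probability $\pi(a|s)$. Its transition matrix is $T_\pi$.

An MDP is *communicating* if every state can be reached from every other. Its *diameter* $D$ is the maximum, over pairs of states, of the least expected time to go from one to the other (Jaksch, Ortner, & Auer, 2010). An *end component* is a set of states, together with some of their actions, that forms a communicating MDP. Each end component lies in a maximal one, and the maximal ones are disjoint and computable in polynomial time (de Alfaro, 1997).

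**Definition 2 (Visit counts).** For a policy $\sigma$, let $p_t^\sigma$ be the law of the state $S_t$, with $p_0^\sigma=\beta$. The expected visit counts at horizon $N$ are
$$\mu_N^\sigma(s,a)=\sum_{t=0}^{N-1}\Pr\nolimits^\sigma(S_t=s,\ A_t=a).$$

**Definition 3 (Flows).** For a vector $w$ on state-action pairs, let
$$\bar w(s)=\sum_a w(s,a),\qquad (\partial w)(s')=\sum_{s,a}w(s,a)T(s'|s,a)-\bar w(s').$$
We call $w$ a *flow* if $w\ge0$, and $\|w\|$ is then its *mass*. A stationary policy $\pi$ is *consistent* with $w$ if $w(s,a)=\bar w(s)\pi(a|s)$ for all $s,a$. In that case $\partial w=\bar w(T_\pi-I)$.

Every flow has a consistent policy, and the entries of $\partial w$ always sum to zero. The expected visit counts of a policy up to a stopping time of finite mean form a flow $w$. Its mass is that mean, and $\partial w$ is the final law minus the initial law.

**Definition 4 (Steering time).** Let $\mathcal C=\{\partial w: w\ge0\}$. For $\zeta\in\mathcal C$, let $c(\zeta)=\min\{\|w\|: w\ge0,\ \partial w=\zeta\}$. The *steering time* is
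$$H=\max\{c(\nu-\beta):\ \nu \text{ a distribution on } S,\ \nu-\beta\in\mathcal C\}.$$

Thus $H$ measures the time needed to steer $\beta$ to any distribution to which it can be steered at all. It is a controlled analogue of the access times of Lovász and Winkler (1995). By Lemma 2, $H$ is always finite. Moreover, $H\le D$ in a communicating MDP, and $H\le n-1$ in any MDP with deterministic transitions.

**Definition 5 (Steady-state polytope).** Let
$$X=\{x\ge0:\ \partial x=0,\ \text{ and } \partial y=\bar x-\beta \text{ for some } y\ge0\}.$$

These are the constraints of Kallenberg's LP. Every $x\in X$ has mass one. The set $X$ consists exactly of the limit points of $\mu_N^\sigma/N$ over all general policies $\sigma$ (Kallenberg, 1983; Hordijk & Kallenberg, 1984).

## 3. Related Work

Stationary policies realize all achievable frequencies in discounted MDPs and in unichain average-reward MDPs (Altman, 1999). In weakly communicating MDPs, their limits cover the relative interior of $X$ but may miss boundary points (Mannor & Tsitsiklis, 2005; Yu, Baek, & Lee, 2026).

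In multichain MDPs, these limits need not even be dense in $X$. Krass and Vrieze (2002) realize every point of $X$ by switching between two stationary policies at a random time. Brázdil, Brožek, Chatterjee, Forejt, and Kučera (2014) use two memory states with random updates, and show that memory is needed even for approximation. Atia et al. (2021) keep stationarity and restrict the set of targets. We keep both stationarity and all of $X$, and ask for the guarantee at a given horizon.

Finite-time analyses of weakly communicating constrained MDPs use the bias span of an optimal stationary policy, which is assumed to exist and to have constant gain (Chen, Jain, & Luo, 2022; Yu et al., 2026). We need no such policy. Cheung (2019) shows that stationary policies can have constant regret for a concave function of the realized frequencies when the horizon is unknown. We consider expected frequencies, as Atia et al. do.

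For a single finite-horizon reward, Li, Wang, and Yang (2021) show that stationary policies are optimal up to a factor $\exp(O(n\log n))$. Zhang, Ji, and Du (2022) obtain a constant factor for the visits to one state-action pair, starting from its state. Our bounds are additive and hold for all pairs simultaneously under one policy.

The closest precedent for our method comes from probability. Ekström, Hobson, Janson, and Tysk (2013) and Noble (2013) use topological arguments to construct one-dimensional time-homogeneous diffusions with a given law at a given time. There, the speed of the process can be adjusted at every point. An MDP offers no such freedom, and our target is a vector of visit counts. Finally, Algorithm 2 borrows the toppling rule of the divisible sandpile (Levine & Peres, 2009) and the least action principle for sandpiles (Fey, Levine, & Peres, 2010).

## 4. Horizon-Tuned Policy Synthesis: Problem Formulation

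### 4.1 Challenges and Limitations

**Example 1.** There are two states, and $\beta=e_1$. Each state has an action *stay*. State 1 also has an action *switch*, which leads to state 2. The target $x$ gives mass $1/2$ to each *stay* action.

This is the example of Brázdil et al. (2014). The target lies in $X$, since the agent can toss one coin at the start. A stationary policy either never switches or eventually switches, so its limit is at total variation distance $1/2$ from $x$.

Now fix a large $N$ and switch with probability $b/N$. The expected fraction of the first $N$ steps spent in state 1 tends to $(1-e^{-b})/b$. This equals $1/2$ for $b\approx1.594$, so the target is within reach at horizon $N$. The discounted LP with discount factor $1-1/N$ does not find this policy. It gives $b\approx1$ and a fraction of about $0.632$.

In general, one parameter does not suffice. The support of $x$ may have many classes, the routes between them may pass through other classes, and each class may mix on its own time scale.

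### 4.2 Problem Setup

**Definition 6 (Horizon-tuned synthesis).** Given $x\in X$ and $N\ge1$, find $\pi\in\Pi_S$ with small error
$$\operatorname{err}_N(\pi,x)=\tfrac12\big\|\mu_N^\pi/N-x\big\|.$$

This error bounds the deviation of the average reward and of the frequency of every set of states. Steady-state specifications $(L_i,[l_i,u_i])$, with $L_i\subseteq S$, enter through the choice of the target:
$$R^*=\max\{\langle R,x\rangle:\ x\in X,\ \ l_i\le\bar x(L_i)\le u_i\ \text{ for all } i\}.\tag{1}$$
The value $R^*$ is the constrained long-run optimum over all general policies.

## 5. Main Results

All proofs are given in the appendices.

### 5.1 Stationary Policies Attain the Whole Polytope

**Theorem 1.** *For every finite MDP, every $x\in X$ and every $N\ge1$, there are a stationary policy $\pi$ and a flow $w$ such that*
$$\mu_N^\pi\le Nx+w,\qquad \|w\|\le H.$$
*In particular, $\operatorname{err}_N(\pi,x)\le H/N$.*

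**Corollary 1.** *Suppose that (1) is feasible.*

1. *For every $N$, some stationary policy has $N$-step average reward at least $R^*-H/N$, and its $N$-step frequencies meet every specification within $H/N$.*
2. *Suppose that some feasible point satisfies all bounds with $l_i>0$ or $u_i<1$ with margin $\kappa>0$. For $N\ge H/\kappa$, some stationary policy meets all specifications exactly at horizon $N$, with average reward at least $R^*-(1+1/\kappa)H/N$.*

In a communicating MDP, the target need not be a steady state.

**Theorem 2.** *In a communicating MDP of diameter $D$, for every general policy $\sigma$ and every $N\ge1$, there is a stationary policy $\pi$ with*
$$\tfrac12\|\mu_N^\pi-\mu_N^\sigma\|\le D.$$

The idea is as follows. The counts of any policy satisfy $\partial\mu_N=p_N-\beta$. Guess the final law $\nu$, take a light flow $w$ from $\beta$ to $\nu$, and let $\pi$ be consistent with $Nx+w$. If the guess is right, then $Nx+w-\mu_N^\pi$ is a signed invariant measure of $\pi$. When $\pi$ is irreducible, it is a multiple of the stationary distribution. Its total is $\|w\|$, so it is small, however slowly $\pi$ mixes.

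In a multichain MDP, this invariant measure could be large, with opposite signs on different classes. Lemma 3 adds a small feedback term to the fixed-point equation, which forces the measure to be nonnegative.

### 5.2 Tightness

**Theorem 3.**

1. *For each integer $h\ge1$, there are an MDP with $H=h$ and an $x\in X$ such that every general policy has error $\min\{1,H/N\}$ at every horizon $N$.*
2. *For each odd $D$, there is a communicating MDP of diameter $D$ in which, for all large $N$, some general policy $\sigma$ satisfies $\frac12\|\mu_N^\pi-\mu_N^\sigma\|\ge D/4$ for every $\pi\in\Pi_S$.*
3. *In Example 1, for every $N$, each stationary policy has error greater than $1/20$ at one of the horizons $N$ and $2N$. If an action leading from state 2 to state 1 is added, each stationary policy still has error at least $\min\{1/20,\ 1/(8\sqrt N)\}$ at one of them.*

The second MDP in part 3 is the terminal component of the motivating example of Atia et al. No fixed stationary policy, edge-preserving or otherwise, achieves the rate $1/N$ there.

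### 5.3 Synthesis in Communicating MDPs

In this subsection and the next, all inputs are rational. Let $z_0$ be a flow of mass $N$ such that $\nu_0=\beta+\partial z_0$ is a distribution. Both $z_0=Nx$ and $z_0=\mu_N^\sigma$ qualify. Adding a balanced flow, whose mass does not grow with $N$, turns the guessing procedure above into a contraction.

**Algorithm 1.**

1. For each state $s$, compute flows $w^s,v^s$ of mass at most $D$ with $\partial w^s=e_s-\nu_0=-\partial v^s$.
2. For a distribution $\nu$, let $\pi_\nu$ be consistent with
$$z(\nu)=z_0+6D\sum_s(w^s+v^s)+\sum_s\nu(s)w^s.$$
3. Set $M=N+12nD^2+D$ and $\nu=\beta$. Repeat $\lceil\log_2 4M\rceil$ times: replace $\nu$ by a distribution within $\ell_1$ distance $1/(4M)$ of $\beta T_{\pi_\nu}^N$.
4. Return $\pi_\nu$.

**Theorem 4.** *In a communicating MDP with $n\ge2$, Algorithm 1 runs in time polynomial in the input size and $\log N$. Its output $\pi$ satisfies $\frac12\|\mu_N^\pi-z_0\|\le13nD^2$.*

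### 5.4 Synthesis in Multichain MDPs

Fix $x\in X$ and a policy $\pi_x$ consistent with it. Since $\bar x$ is invariant under $\pi_x$, its support $E$ splits into closed irreducible classes $C_1,\dots,C_m$. Let $\xi_k=\bar x(C_k)$, and let $x^k$ be the restriction of $x$ to $C_k$, normalized to mass one.

Let $\theta\ge1$ be the largest expected hitting or return time under $\pi_x$ between states of the same class. For a vector $g$ on $S$, let $[g]$ list the sum of $g$ over each class and the value of $g$ at each state outside $E$.

The following algorithm modifies Kallenberg's policy by letting each class leak at a tuned rate.

**Algorithm 2** (with slack $\delta\ge0$).

1. Compute a flow $y$ of least mass with $[\beta+\partial y]=[\bar x]$, and a policy $\pi_y$ consistent with it. Let $\eta_k=\bar y(C_k)$. Call $k$ *active* if $\eta_k>0$. For active $k$, let $a_k$ be the restriction of $\bar y/\eta_k$ to $C_k$.
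2. Let $b$ be the law of the first class that $\pi_y$ visits when started from $\beta$. For active $k$, let $J_k$ be the law of the first class that it visits at a time $t\ge1$ when started from $a_k$. For inactive $k$, set $a_k=0$ and $J_k=e_k$.
3. For $r\in[0,1]^m$, define a *reduced chain* on the classes, with initial law $b$. In class $k$, it jumps according to $J_k$ with probability $r_k$ and otherwise stays. Let $O_k(r)$ be its expected number of visits to $k$ at times $0,\dots,N-1$.
4. Set $t_k=N(\xi_k+\delta)$ and $r=0$. While some active $k$ has $r_k<1$ and $O_k(r)>t_k+2$, raise $r_k$ to the largest multiple of $N^{-2}$ in $[0,1]$ at which $O_k\ge t_k$.
5. Return the following policy. Outside $E$, follow $\pi_y$. At $s\in C_k$, follow $\pi_y$ with probability $\omega(s)=\min\{1,\ r_ka_k(s)/\bar x^k(s)\}$, and follow $\pi_x$ otherwise.

**Theorem 5.** *In every finite MDP, Algorithm 2 runs in time polynomial in the input size and $N$. With $\lambda=\theta H/(\min_k\xi_k+\delta)$, its output $\pi$ satisfies*
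$$\operatorname{err}_N(\pi,x)\le m\delta+\frac{2m+4\theta(1+H)(1+\lambda)}{N}.$$

Taking $\delta=0$ gives the rate $1/N$, with a constant that depends on the target. A small perturbation of the target removes this dependence at the cost of a slower rate.

**Corollary 2.** *Let $D\ge1$ bound the diameters of all maximal end components, and let $0<\varepsilon<1$. For every $x\in X$ and every $N\ge54\,n^5D^4(1+H)^2\varepsilon^{-4}$, a stationary policy with $\operatorname{err}_N(\pi,x)\le3\varepsilon$ can be computed in time polynomial in the input size and $N$.*

## 6. Extensions

### 6.1 Uncertain Horizons

It suffices to know the distribution of the mission length. Let $\tau\ge1$ be an integer random variable, independent of the process, with finite mean $N$. Write $\mu_\tau^\sigma=\sum_j\Pr(\tau=j)\mu_j^\sigma$.

**Proposition 1.** *The error bounds of Theorems 1 and 2 hold with $\mu_\tau$ in place of $\mu_N$.*

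Since step $t$ receives weight $\Pr(\tau>t)$, this covers every nonincreasing summable weighting of time.

### 6.2 Arbitrary Behavior in Multichain MDPs

**Proposition 2.** *Every finite MDP has a constant $B$ with the following property. For every general policy $\sigma$ and every $N$, some stationary policy $\pi$ satisfies $\|\mu_N^\pi-\mu_N^\sigma\|\le B$.*

In any fixed MDP, memory and a clock are therefore worth only a bounded number of expected visits, however long the mission.

## 7. Conclusion

Kallenberg's LP describes stationary behavior in multichain MDPs once the policy may depend on the horizon. The worst-case error is $\min\{1,H/N\}$, the same as for unrestricted policies, and the rate $1/N$ can be achieved efficiently. Whether error $O(H/N)$, with an absolute constant, can be achieved in polynomial time remains open.

## Appendix A. Technical Lemmas

**Lemma 1.** *For every policy, the counts $\mu=\mu_N$ satisfy $\partial\mu=p_N-\beta$. Moreover, there is a flow $\varphi\le N\mu$ with $\partial\varphi=\bar\mu-N\beta$.*

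*Proof.* The law $d_t$ of $(S_t,A_t)$ satisfies $\partial d_t=p_{t+1}-p_t$. Summing gives $\partial\mu_j=p_j-\beta$ for every $j\ge0$. Take $\varphi=\sum_{j=0}^{N-1}\mu_j$. ∎

**Lemma 2.** *The set $\mathcal C$ is a closed convex cone. The minimum defining $c$ is attained, and $c$ is continuous on $\mathcal C$. Hence $H<\infty$. In a communicating MDP, any two distributions satisfy $\nu-\nu'\in\mathcal C$ and $c(\nu-\nu')\le D$. With deterministic transitions, $H\le n-1$.*

*Proof.* Both $\mathcal C$ and $\{(\partial w,t): w\ge0,\ t\ge\|w\|\}$ are finitely generated cones, so they are polyhedral. Thus the minimum is attained, and on $\mathcal C$ the function $c$ is a maximum of finitely many linear functions.

In a communicating MDP, fastest travel from $s'$ to $s$ gives a flow of mass at most $D$. Average these flows with weights $\nu'(s')\nu(s)$.

With deterministic transitions, a flow of least mass from $\beta$ to $\nu$ has no cycle. It therefore decomposes into simple paths of total weight at most one. ∎

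The next lemma is the core of the paper.

**Lemma 3.** *Let $z_0$ be a flow such that $-\partial z_0\in\mathcal C$ and $\bar z_0-N\beta\in\mathcal C$. Then there are $\pi\in\Pi_S$ and a flow $w$ with*
$$\mu_N^\pi\le z_0+w,\qquad \|w\|=c\big(p_N^\pi-\beta-\partial z_0\big).$$

*Proof.* Fix $0<\alpha\le1/N$. For $\pi\in\Pi_S$, write $\mu=\mu_N^\pi$ and define
$$\zeta_\alpha(\pi)=\partial\mu-\partial z_0+\alpha(\bar z_0-\bar\mu).$$
With $\varphi$ from Lemma 1,
$$\zeta_\alpha(\pi)=\partial(\mu-\alpha\varphi)+(-\partial z_0)+\alpha(\bar z_0-N\beta).$$
Since $\mu-\alpha\varphi\ge0$, all three terms lie in $\mathcal C$. So $\zeta_\alpha(\pi)\in\mathcal C$, and this also holds for $\alpha=0$. By Lemma 2, $c(\zeta_\alpha(\pi))$ is continuous on the compact set $[0,1/N]\times\Pi_S$. Let $B_0$ be its maximum.

Consider the compact convex set $\Pi_S\times\{w\ge0:\|w\|\le B_0\}$. Map $(\pi,w)$ to the set of pairs $(\pi',w')$, with $w'\ge0$, such that
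$$\pi'\text{ is consistent with }z_0+w,\qquad \partial w'=\zeta_\alpha(\pi),\qquad \|w'\|=c(\zeta_\alpha(\pi)).$$
These sets are nonempty and convex. The graph is closed, because it is defined by equalities between continuous functions. By Kakutani's (1941) theorem, there is a fixed point $(\pi,w)$.

Let $u=z_0+w-\mu$. The policy $\pi$ is consistent with both $z_0+w$ and $\mu$, and hence with $u$. Therefore
$$\bar u(T_\pi-I)=\partial u=\alpha(\bar z_0-\bar\mu)=\alpha(\bar u-\bar w).$$
Solving for $\bar u$ gives
$$\bar u=\alpha\bar w\big((1+\alpha)I-T_\pi\big)^{-1}=\alpha\bar w\sum_{j\ge0}(1+\alpha)^{-j-1}T_\pi^j\ \ge\ 0.$$
By consistency, $u\ge0$.

So for each $\alpha$ there is a pair with $\mu_N^\pi\le z_0+w$ and $\|w\|=c(\zeta_\alpha(\pi))$. Let $\alpha\to0$ along a sequence on which these pairs converge. Both relations pass to the limit, and $\zeta_0(\pi)=p_N^\pi-\beta-\partial z_0$. ∎

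For a flow $z$ and a function $g$ on $S$, write $(gz)(s,a)=g(s)z(s,a)$ and
$$\mathcal E_z(g)=\sum_{s,a,s'}z(s,a)T(s'|s,a)\big(g(s')-g(s)\big)^2.$$

**Lemma 4.**

1. *$\mathcal E_z(g)=\langle\partial z,g^2\rangle-2\langle\partial(gz),g\rangle$.*
2. *If $w$ is a flow with $\partial w=e_{s_1}-e_{s_0}$ and $Kw\le z$ for some $K>0$, then $(g(s_1)-g(s_0))^2\le\|w\|\,\mathcal E_z(g)/K$.*

*Proof.* For all $v$ and $h$,
$$\langle\partial v,h\rangle=\sum_{s,a,s'}v(s,a)T(s'|s,a)\big(h(s')-h(s)\big).\tag{2}$$
Part 1 follows by expanding the square. For part 2, apply the Cauchy–Schwarz inequality to (2) with $v=w$ and $h=g$. ∎

## Appendix B. Proof of Main Theorems

We often use that vectors $u,v$ with equal sums satisfy $\frac12\|u-v\|=\|(u-v)^+\|$.

### Proof of Theorem 1

For $z_0=Nx$, we have $\partial z_0=0$ and $\bar z_0-N\beta=N(\bar x-\beta)\in\mathcal C$. Lemma 3 gives $\mu_N^\pi\le Nx+w$ with $\|w\|=c(p_N^\pi-\beta)\le H$. Both $\mu_N^\pi$ and $Nx$ have mass $N$, so $\frac12\|\mu_N^\pi-Nx\|\le H$. ∎

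### Proof of Corollary 1

For part 1, apply Theorem 1 to an optimum $x^*$ of (1). For part 2, let $x^\circ$ have margin $\kappa$, and put $t=H/(\kappa N)\le1$. The point $(1-t)x^*+tx^\circ\in X$ has margin $H/N$ and reward at least $R^*-t$. Apply Theorem 1 to it. ∎

### Proof of Theorem 2

Take $z_0=\mu_N^\sigma$. The hypotheses of Lemma 3 hold by Lemmas 1 and 2. We obtain $\mu_N^\pi\le\mu_N^\sigma+w$ with $\|w\|=c(p_N^\pi-p_N^\sigma)\le D$. ∎

### Proof of Theorem 3

*Part 1.* Take the deterministic path $0\to1\to\dots\to h$, with a loop at $h$ and $\beta=e_0$. Then $c(\nu-\beta)=\sum_i i\,\nu(i)$, so $H=h$. Let $x$ be concentrated on the loop. The only policy spends $\min\{h,N\}$ steps off the loop.

*Part 2.* Let $D=2k-1$. Take the directed cycle on $0,\dots,2k-1$, with an extra loop action at $0$ and $\beta=e_0$. Let $\sigma$ loop for $N-k$ steps and then move forward for $k$ steps.

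Let $\pi$ leave state $0$ with probability $q$, and let $u_i$ be its expected number of forward moves from $i$. For $i<2k-1$ we have $u_i-u_{i+1}=p_N^\pi(i+1)\le q$. Hence
$$\|\mu_N^\pi-\mu_N^\sigma\|\ge\sum_{i=0}^{k-1}\big(|1-u_i|+u_{i+k}\big)\ge k(1-kq).$$
If the left side exceeds $k$, we are done. Otherwise $u_0\le k+1$ and $\bar\mu_N^\pi(0)\ge N-2k$, so $q\le(k+1)/(N-2k)$. For large $N$, the displayed bound is then at least $k-\frac12=D/2$.

*Part 3.* Let $a$ and $b$ be the probabilities of switching from states 1 and 2, and put $\gamma=a+b$. Let $\varepsilon$ be the larger of the two errors, and suppose that $\varepsilon\le1/20$.

The fraction $o_N$ of time spent in state 2 lies in $[0.45,0.55]$, so $a>0$. The frequency of switching is $a(1-o_N)+bo_N\le\varepsilon$, so $\gamma\le3\varepsilon<1$. Therefore $p_t(2)=\frac a\gamma(1-(1-\gamma)^t)$ is increasing in $t$, and $p_N(2)\ge o_N$. With $\chi=1-(1-\gamma)^N$, summation gives
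$$o_N=\frac a\gamma\Big(1-\frac{\chi}{N\gamma}\Big),\qquad 2\varepsilon\ge o_{2N}-o_N=\frac a\gamma\cdot\frac{\chi^2}{2N\gamma}.$$
The last expression is at least $p_N(2)^2/(2N\gamma)\ge0.2/(6N\varepsilon)$. Thus $\varepsilon\ge1/(8\sqrt N)$.

In Example 1 we have $b=0$. The same expression then equals $p_N(2)(1-o_N)/2\ge o_N(1-o_N)/2>0.12$, which contradicts $\varepsilon\le1/20$. ∎

### Proof of Theorem 4

The flows $w^s,v^s$ exist by Lemma 2. They and $D$ can be computed by linear programming. Write $z=z(\nu)$, $\mu=\mu_N^{\pi_\nu}$ and $\Psi(\nu)=\beta T_{\pi_\nu}^N$. Then
$$\partial z=\nu-\beta,\qquad \partial\mu=\Psi(\nu)-\beta,\qquad N\le\|z\|\le M.$$
For $s'\ne s$ we have $\bar v^s(s)\ge1-\nu_0(s)$ and $\bar w^{s'}(s)\ge\nu_0(s)$. Hence $\bar z>0$.

*Step 1: $\mu\le(1+\rho)z$, where $\rho=\frac12\|\Psi(\nu)-\nu\|\le1$.*

Let $f=\bar\mu/\bar z$, so that $\mu=fz$. Put $g=(f-1)^+$ and $G=\max g$. Since $\|\mu\|\le\|z\|$, we have $\min g=0$.

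The function $g-(f-1)=(1-f)^+$ is supported where $g=0$. So (2) gives
$$\langle\partial(gz),g\rangle\ge\langle\partial(\mu-z),g\rangle=\langle\Psi(\nu)-\nu,g\rangle\ge-\rho G.$$
Lemma 4(1) now yields $\mathcal E_z(g)\le G^2+2\rho G$.

For any states $s_0,s_1$, the flow $v^{s_0}+w^{s_1}$ satisfies the hypothesis of Lemma 4(2), with mass at most $2D$ and $K=6D$. Hence $3G^2\le\mathcal E_z(g)$. The two inequalities give $G\le\rho$.

*Step 2: $\|\Psi(\nu')-\Psi(\nu)\|\le\frac12\|\nu'-\nu\|$.*

Put $d=\nu'-\nu$, and let a dot denote the derivative along the segment from $\nu$ to $\nu'$. Then $\dot z=\sum_sd(s)w^s$. The support of $z$ is constant on the segment, and the sums below range over that support.

The logarithmic derivative of the probability of an $N$-step trajectory is
$$\Lambda=\sum_{t<N}\ell(S_t,A_t),\qquad \ell(s,a)=\frac{\dot z(s,a)}{z(s,a)}-\sum_{a'}\pi(a'|s)\frac{\dot z(s,a')}{z(s,a')},$$
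where $\pi$ is the policy at the current point of the segment. The summands are martingale differences. Step 1 gives $\mu\le2z$ along the whole segment, so
$$\mathbb E\Lambda^2=\sum\mu\,\ell^2\le\sum\mu\,(\dot z/z)^2\le2\sum\dot z^2/z.$$
By Cauchy–Schwarz, in each coordinate,
$$\dot z^2\le\Big(\sum_sd(s)^2w^s\Big)\Big(\sum_sw^s\Big)\le\frac{z}{6D}\sum_sd(s)^2w^s.$$
Thus $\mathbb E\Lambda^2\le\frac13\sum_sd(s)^2\le\frac16\|d\|^2$, where the last step uses that $d$ sums to zero. Finally, $\|\dot\Psi\|\le\mathbb E|\Lambda|\le\frac12\|d\|$. Integrating along the segment proves the claim.

*Step 3: error and running time.*

By Step 2, after $j$ iterations $\nu$ is within $2^{1-j}+1/(2M)$ of the fixed point of $\Psi$. At termination this distance is at most $1/M$, so $\rho\le1/M$. By Step 1,
$$\|(\mu-z_0)^+\|\le\|z\|-N+\rho\|z\|\le12nD^2+D+1\le13nD^2.$$
Each iteration uses repeated squaring, rounding to stochastic matrices. A squaring at most doubles the previous error, so $O(\log(nM))$ bits per entry suffice. ∎

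### Proof of Theorem 5

The LP in line 1 is feasible because $x\in X$. Its optimum $y$ has the following property.

> (∗) If $v,w$ are flows, $\operatorname{supp}v\subseteq\operatorname{supp}y$ and $[\partial v]=[\partial w]$, then $\|v\|\le\|w\|$.

Indeed, $y+\epsilon(w-v)$ is feasible for small $\epsilon>0$.

*Step 1: decomposition of $y$.*

Let $U=S\setminus E$. Let $y^0$ be the expected counts of $\pi_y$, started from $\beta$, until it is first in $E$. For active $k$, let $y^k$ be its expected counts, started from $a_k$, until the first time $t\ge1$ at which it is in $E$. For inactive $k$, put $y^k=0$.

Let $Z$ be the restriction of $T_{\pi_y}$ to $U$. The constraints on $U$ read $\bar y_U=g+\bar y_UZ$, where $g=(\beta+\sum_k\eta_ka_kT_{\pi_y})_U$. Iterating gives $\bar y_U\ge\sum_{j\ge0}gZ^j$. Consequently
$$y':=y-y^0-\sum_k\eta_ky^k\ge0.$$
In particular, all these stopping times have finite mean, so $b$ and the $J_k$ are well defined.

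The flow $y'$ is supported on $U$, and $\partial y'$ vanishes on $U$. On $E$, the vector $\partial y'$ is nonnegative with sum zero. So $\partial y'=0$, and (∗) with $w=0$ gives $y'=0$.

Identify vectors on the classes with their extensions by zero on $U$. Then $[\beta+\partial y^0]=b$ and $[\partial y^k]=J_k-e_k$. Writing $J$ for the matrix with rows $J_k$, we get
$$\xi=b+\eta(J-I).\tag{3}$$

*Step 2: the reduced chain makes few jumps.*

Let $q_t$ be its law at time $t$. Put $W_k=r_kO_k$ and $v=y^0+\sum_kW_ky^k$. Then $[\beta+\partial v]=q_N$.

Let $\nu=\sum_kq_N(k)\bar x^k$. The vector $\nu-\beta-\partial v$ vanishes on $U$ and sums to zero on each class. It lies in $\mathcal C$ because the classes are irreducible. Hence $\nu-\beta\in\mathcal C$, and some flow of mass at most $H$ leads from $\beta$ to $\nu$. By (∗),
$$\sum_kW_k\le\|y^0\|+\sum_kW_k\|y^k\|\le H.\tag{4}$$
The first inequality uses $\|y^k\|\ge1$ for active $k$ and $r_k=0$ for inactive $k$.

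*Step 3: the loop terminates.*

Let $\Phi_k=r_k\sum_{t<N}(N-1-t)q_t(k)$. Summing the evolution of $q_t$ gives
$$O=Nb+\Phi(J-I).\tag{5}$$

Raising $r_k$ decreases no $\Phi_j$, and decreases no $O_j$ with $j\ne k$. To see this, fix the sequence of jump destinations. Couple the geometric holding times so that those at $k$ do not grow and the others are unchanged. Every jump then occurs no later than before. Every stay at $j\ne k$ starts no later and has the same length. Since $\sum_jO_j=N$, it also follows that $O_k$ is nonincreasing in $r_k$.

The loop therefore maintains the invariant
$$r_k>0\ \Longrightarrow\ O_k\ge t_k.\tag{6}$$

If $r_k$ changes by $N^{-2}$, the two chains can be coupled to agree for $N$ steps with probability at least $1-1/N$. So $O_k$ changes by at most one. Hence each iteration either sets $r_k=1$ or lowers $O_k$ by at least one. In the second case, (5) and monotonicity show that $\Phi_k$ rises by at least one.

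Since $\sum_k\Phi_k\le N^2$, there are at most $N^2+m$ iterations. The vectors $b$ and $J_k$ solve rational linear systems, and each iteration is a binary search with exact arithmetic on polynomially many bits. This proves the bound on the running time.

*Step 4: the reduced chain meets the target.*

If $\lambda\ge N$, the claimed error bound exceeds one. So assume $\lambda<N$. By (4) and (6), $\theta r_k\le\lambda/N<1$ for all $k$. Also $\bar x^k(s)\ge1/\theta$ on $C_k$, because $1/\bar x^k(s)$ is a mean return time. Thus
$$\omega(s)=r_ka_k(s)/\bar x^k(s)\le\lambda/N\qquad(s\in C_k).\tag{7}$$
Since $r_k<1$, every active $k$ has $O_k\le t_k+2$ at termination.

We claim that $\Phi\le N\eta$. Let $u=(\Phi-N\eta)^+$. If $u_k>0$, then $r_k>0$, and so $O_k\ge N\xi_k$. Subtracting $N$ times (3) from (5) then gives $u_k\le(uJ)_k$. This inequality is trivial when $u_k=0$. Since $J$ is stochastic, $u=uJ$. So the flow $\sum_ku_ky^k$ satisfies $[\partial\sum_ku_ky^k]=0$, and it vanishes by (∗). As $u$ is supported on active classes, $u=0$.

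For inactive $k$ we have $\Phi_k=\eta_k=0$. So (3), (5) and the claim give $O_k\le N\xi_k$. Altogether,
$$\tfrac12\|O-N\xi\|\le m(N\delta+2).\tag{8}$$

*Step 5: comparison with the MDP.*

Let $P=T_\pi$. Let $P_0$ be the transition matrix of the policy that follows $\pi_x$ on $E$ and $\pi_y$ on $U$. Say that a vector $d$ has *cost* at most $K$ if $d=g(P_0-I)$ for some $g$ with $\|g\|\le K$. In that case $d=g(P-I)+g(P_0-P)$, and (7) gives
$$\Big\|\sum_{t<j}dP^t\Big\|\le2(1+\lambda)K\qquad\text{for all }j\le N.\tag{9}$$

The difference of two distributions on $E$ with equal class masses has cost at most $\theta$. To see this, couple them within each class, and run $\pi_x$ from one state of each pair until it hits the other.

Let $\hat p_t=\sum_kq_t(k)\bar x^k$. Let $h^0$ and $h^k$ be the final laws of the stopped processes in Step 1. Then
$$\hat p_0-\beta=(\hat p_0-h^0)+(h^0-\beta)$$
has cost at most $\theta+\|y^0\|$.

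By (7), $\bar x^kP=\bar x^k+r_k(a_kT_{\pi_y}-a_kP_0)$. Hence
$$\hat p_{t+1}-\hat p_tP=\sum_{k\text{ active}}q_t(k)\,r_k\Delta_k,$$
where
$$\Delta_k=\Big(\sum_lJ_k(l)\bar x^l-h^k\Big)+\big(h^k-a_kT_{\pi_y}\big)+\big(a_kP_0-\bar x^k\big).$$
The first and third terms each have cost at most $\theta$. The second equals $\bar y^k_U(P_0-I)$. So $\Delta_k$ has cost at most $2\theta+\|y^k\|$.

Now sum the identity
$$p_t^\pi-\hat p_t=(\beta-\hat p_0)P^t-\sum_{j<t}(\hat p_{j+1}-\hat p_jP)P^{t-1-j}$$
over $t<N$. By (9) and (4),
$$\Big\|\bar\mu_N^\pi-\sum_kO_k\bar x^k\Big\|\le2(1+\lambda)(\theta+H+2\theta H)\le6\theta(1+H)(1+\lambda).$$
Passing from states to state-action pairs adds at most
$$\sum_kO_k\sum_s2\,\bar x^k(s)\,\omega(s)=2\sum_kW_k\le2H.$$
Together with (8), this gives
$$N\operatorname{err}_N(\pi,x)\le3\theta(1+H)(1+\lambda)+H+m(N\delta+2),$$
which implies the theorem. ∎

### Proof of Corollary 2

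Each class of $x$ is an end component, so $x$ is supported on maximal end components. Consider each such component $Q$ with $x(Q)>0$.

If $Q$ has one state, let $u^Q$ be the normalized restriction of $x$ to $Q$. Otherwise, add up the fastest-travel flows inside $Q$ over all ordered pairs of distinct states. This sum has mass at most $n^2D$. Let $u^Q$ be its normalization. In both cases $\partial u^Q=0$. Put
$$x'=(1-\varepsilon)x+\varepsilon\sum_Qx(Q)u^Q.$$
Then $\partial x'=0$. Also $\bar x'-\bar x\in\mathcal C$, because it sums to zero on each $Q$ and vanishes elsewhere. Thus $x'\in X$, its classes are the components $Q$, and $\frac12\|x'-x\|\le\varepsilon$.

Let $z$ be the normalized restriction of $x'$ to $Q$. Let $g$ be the expected hitting time of a fixed state of $Q$ under $\pi_{x'}$, and let $G=\max g$. We have $g-T_{\pi_{x'}}g=1$ wherever $g\ne0$. So Lemma 4(1) gives $\mathcal E_z(g)=2\langle\bar z,g\rangle\le2G$. Lemma 4(2), with $K=\varepsilon/(n^2D)$, gives $G^2\le2Gn^2D^2/\varepsilon$. Hence the target $x'$ has
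$$\theta\le1+2n^2D^2/\varepsilon\le3n^2D^2/\varepsilon.$$

Run Algorithm 2 on $x'$ with $\delta=\varepsilon/n$. The numerator in Theorem 5 is at most
$$6\theta^2(1+H)^2n/\varepsilon\le54\,n^5D^4(1+H)^2\varepsilon^{-3}.$$
So the error is at most $2\varepsilon$ with respect to $x'$, and at most $3\varepsilon$ with respect to $x$. ∎

### Proof of Proposition 1

First suppose that $\tau\le k$. Averaging Lemma 1 over $\tau$ gives $\partial\mu_\tau=p_\tau-\beta$, where $p_\tau$ is the law of $S_\tau$. It also gives a flow $\varphi\le k\mu_\tau$ with $\partial\varphi=\bar\mu_\tau-N\beta$. The proof of Lemma 3 uses only these facts and continuity in $\pi$, so it applies with $\alpha\le1/k$. The proofs of Theorems 1 and 2 are unchanged.

For unbounded $\tau$, apply this to $\min\{\tau,k\}$. The counts of every policy change by at most $\mathbb E(\tau-k)^+$ in norm, which tends to zero. Take a convergent subsequence of the resulting stationary policies. ∎

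### Proof of Proposition 2

By Lemma 1, the pair $(\mu_N^\sigma/N,\ \varphi/N)$ satisfies all the constraints on $(x,y)$ in Definition 5 except $\partial x=0$. It violates that constraint by at most $2/N$ in norm.

Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. So $\mu_N^\sigma/N$ is within $B'/N$ of some $x\in X$, where $B'$ depends only on the MDP. Theorem 1 gives the claim with $B=B'+2H$. ∎
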